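\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PR}{\mathbb P}
\newcommand{\ER}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{Condensation in constrained exponential random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the leading asymptotics of the normalization constant of every attractive exponential random graph model built from connected subgraphs and constrained to have $m$ edges on $N$ vertices. The result holds in the whole range $N\ll m\ll N^2$, with the parameters scaled so that energy balances entropy. The limit is the maximum of an explicit function of two variables, and a model with one subgraph passes at an explicit threshold from quasirandom to asymptotically extremal graphs. At fixed edge density we determine the Erd\H{o}s-R\'enyi region for star models, and for attractive models of density close to $1$. For the attractive triangle model the transition out of this region is of first order at densities up to $1/2$ and of second order at densities above $\sqrt{3/8}$, and on some interval of densities there are at least two transitions.
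\end{abstract}

\maketitle

\section{Introduction}

An exponential random graph model weights a graph according to how often a few small subgraphs occur in it. Let $H_1,\dots,H_s$ be fixed finite simple graphs. Throughout the paper \emph{each $H_i$, and any graph denoted by $H$, is connected and has at least two edges}. The customary edge term is left out, since the number of edges will be prescribed. For a simple graph $G$ on $[N]=\{1,\dots,N\}$, the homomorphism density of $H$ is
\[
t(H,G)=\frac{|\hom(H,G)|}{N^{|V(H)|}}.
\]
Let $\G_{N,m}$ be the set of such graphs with $m$ edges, and let $e=2m/N^2$ be their edge density. (The exponential function is always written $\exp$.) Given real parameters $\zeta_1,\dots,\zeta_s$, the constrained model is the probability measure
\begin{equation}\label{pmf}
\PR_N^{e,\zeta}(G)=\exp\Big(N^2\Big(\sum_{i=1}^s\zeta_it(H_i,G)-\psi_N^{e,\zeta}\Big)\Big),\qquad G\in\G_{N,m},
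\end{equation}
with normalization constant
\begin{equation}\label{psi}
\psi_N^{e,\zeta}=\frac1{N^2}\log\sum_{G\in\G_{N,m}}\exp\Big(N^2\sum_{i=1}^s\zeta_it(H_i,G)\Big).
\end{equation}
The model is \emph{attractive} if every $\zeta_i\ge0$. The case of a triangle goes back to Strauss \cite{St}.

The constraint matters. Without it, a dense attractive model is asymptotically an Erd\H{o}s-R\'enyi graph or a mixture of such graphs, by a theorem of Chatterjee and Diaconis \cite{CD}. With it, strong attraction produces inhomogeneous graphs \cite{KY,Z}. One would like to know at what strength this happens, whether it happens abruptly, and what replaces the Erd\H{o}s-R\'enyi graph. Since most observed networks have few edges, the sparse case $e\to0$ is of particular interest.

Yin \cite{Y} pointed out that graph limit theory gives no exact limit for the constrained normalization constant in the sparse case, and approached the problem through the nonlinear large deviations of Chatterjee and Dembo \cite{CD1}. She bounded the normalization constant by variational problems in $\binom N2$ variables. In these bounds the constraint is relaxed by more than $N^{-1/8}$, and the variational problems remain to be solved.

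We find the limit for all attractive models, assuming only that $e\to0$ and that the average degree tends to infinity. Let $\tau(H)$ be the fractional matching number of $H$. Energy and entropy balance when $\zeta_i\sim\half\beta_ie^{1-\tau(H_i)}\log(1/e)$ with constants $\beta_i>0$, and Theorem \ref{general} shows that then
\begin{equation}\label{limit}
\frac{\psi_N^{e,\zeta}}{\half e\log(1/e)}\longrightarrow\max_{x,y\ge0,\ x+y\le1}\Big\{\sum_{i=1}^s\beta_iP_{H_i}(x,y)+1-x-y\Big\}.
\end{equation}
Here $P_H$ is an explicit polynomial in $x$ and $\sqrt y$. It counts the copies of $H$ when a fraction $x$ of the edges meet vertices of full degree, a fraction $y$ form a clique, and the rest are random. For one subgraph the transition is all-or-nothing on this scale (Theorem \ref{special}). Below an explicit threshold a typical graph is quasirandom, and above it a typical graph has asymptotically the largest possible number of copies of $H$. For triangles the threshold is $\zeta\sim\half e^{-1/2}\log(1/e)$, and above it almost all edges condense into one near-clique.

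Dense models can behave differently. Theorem \ref{dense} shows that an inequality in one variable describes the Erd\H{o}s-R\'enyi region exactly for star models at every density, and for attractive models at densities close to $1$. In the latter case the transition is continuous. For triangles, Theorem \ref{triangle} shows that the transition is of first order if $e\le1/2$, and of second order, at an explicit point, if $e>\sqrt{3/8}\approx0.612$. We do not determine the order at every density in between, but we prove that on some interval of densities a second order transition is followed by a first order one.

\section{Overview of earlier results}

We begin with fixed $e\in(0,1)$. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $t(H,W)=\int\prod_{uv\in E(H)}W(x_u,x_v)\,dx$. Put
\[
T(W)=\sum_i\zeta_it(H_i,W),\qquad I(q)=q\log q+(1-q)\log(1-q).
\]

\begin{theorem}[Theorem 1 in \cite{KY}]\label{KYthm}
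Extend the sum in \eqref{psi} to all graphs whose edge density is within $\alpha$ of $e$. As $N\to\infty$ and then $\alpha\to0$, the normalization constant converges to
\[
\psi^{e,\zeta}=\max_{\iint W=e}\Big\{T(W)-\frac12\iint I(W)\Big\}.
\]
\end{theorem}

Kenyon and Yin also showed that typical graphs are close to the maximizers. Zhu \cite{Z} gave sufficient conditions for the maximizer to be constant, and others for it to be nonconstant. Fang, Liu and Wang \cite{FLW} recently found the exact boundary for the two-star, and asked for an extension of their theory to general models. Put
\[
\kappa(e)=\frac1{2e-1}\log\frac e{1-e},\qquad\kappa(1/2)=2.
\]

\begin{theorem}[Proposition 1.1 in \cite{FLW}]\label{FLWthm}
Let $s=1$, let $H_1$ be the two-star and let $\zeta\ge0$. The constant graphon is the unique maximizer if $\zeta\le\kappa(e)$, and is not a maximizer if $\zeta>\kappa(e)$.
\end{theorem}

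For sparse graphs, hubs and cliques are familiar from the upper tail problem \cite{BGLZ,HMS}, including its version with a fixed number of edges \cite{BD}. The work closest to ours is that of Cook and Dembo \cite{CoD}, who obtain clique-hub structure in unconstrained sparse exponential models. Their Hamiltonians are functions of the ratios $t(H_i,G)/e^{|E(H_i)|}$ and obey a growth condition that keeps these ratios bounded. Their planted structures involve $o(m)$ edges, and the density must exceed a negative power of $N$ that depends on the maximum degree of the $H_i$.

The linear Hamiltonian in \eqref{pmf} leads to a different regime, in which subgraph counts have their largest possible order. A \emph{fractional matching} of $H$ is a family of weights $w_f\ge0$, $f\in E(H)$, in which every vertex has load $w(v)=\sum_{f\ni v}w_f\le1$. The largest possible total weight is $\tau(H)$. Extending work of Alon \cite{A} and of Friedgut and Kahn \cite{FK}, Janson, Oleszkiewicz and Ruci\'nski \cite{JOR} showed that for $m\ge N$ the maximum of $t(H,G)$ over $\G_{N,m}$ has order $e^{\tau(H)}$. We need the sharp constant, for several subgraphs at once and at every level of entropy.

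\section{Large deviations at the extremal scale}\label{ld}

In this section and the next, limits are taken with
\begin{equation}\label{range}
N\to\infty,\qquad m/N\to\infty,\qquad e=2m/N^2\to0.
\end{equation}
We write $L=\log(1/e)$ and $\omega_H(G)=t(H,G)/e^{\tau(H)}$. The symbols $\PR$ and $\ER$ without indices refer to a uniform element of $\G_{N,m}$.

For $a:V(H)\to\{0,\half,1\}$, let $n_1(a)$ and $n_{1/2}(a)$ be the numbers of vertices with values $1$ and $\half$. Let $F(a)$ be the set of edges with both values $0$. Call $a$ a \emph{pattern} if no edge has values $\{0,\half\}$, the set $F(a)$ is a matching, and
\[
\sum_va_v+|F(a)|=\tau(H).
\]
On the simplex $\Sigma=\{(x,y):x,y\ge0,\ x+y\le1\}$ define
\begin{equation}\label{P}
P_H(x,y)=\sum_{\text{patterns }a}(x/2)^{n_1(a)}\,y^{n_{1/2}(a)/2}\,(1-x-y)^{|F(a)|}.
\end{equation}
For example, $P_H$ is $y^{k/2}$ for the complete graph $K_k$, $x/2$ for a star, $x^2/2+y^2$ for the four-cycle, and $x-x^2/4+y^2$ for the path with three edges.

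\begin{theorem}\label{main1}
Let $g:[0,\infty)^s\to\mathbb R$ be continuous and nondecreasing in each coordinate. Under \eqref{range},
\[
\frac1{mL}\log\ER\exp\big(mL\,g(\omega_{H_1},\dots,\omega_{H_s})\big)\longrightarrow
\max_{(x,y)\in\Sigma}\big\{g(P_{H_1}(x,y),\dots,P_{H_s}(x,y))-x-y\big\}.
\]
\end{theorem}

Unlike the argument in \cite{Y}, the proof involves no covering of gradients. The entropy lost by a graph will be read from its degree sequence, and this is why we can reach every diverging average degree. Let $\mu$ be the uniform distribution on the $2m$ ordered edges of $G$, and let $\pi(i)=\deg(i)/(2m)$ be its marginal. Define the \emph{height} of a vertex and the \emph{condensation} of $G$ by
\[
h(i)=\log(N\pi(i)),\qquad\gamma(G)=\frac2L\,\ER_\pi h.
\]
Isolated vertices have height $-\infty$ and play no role. From the definitions,
\begin{equation}\label{facts}
h\le L,\qquad\ER_\pi\exp(-h)\le1,\qquad\ER_\mu\exp(h(i)+h(j))\le\exp L.
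\end{equation}
Jensen's inequality then gives $0\le\gamma\le1$. The main step is a deterministic inequality.

\begin{theorem}\label{ineq}
For every $\epsilon>0$ there is $e_1>0$, depending only on $\epsilon$ and $H_1,\dots,H_s$, with the following property. For every graph $G$ of edge density $e\in(0,e_1]$ there is $(x,y)\in\Sigma$ such that
\[
x+y\le\gamma(G)+\epsilon\qquad\text{and}\qquad\omega_{H_i}(G)\le P_{H_i}(x,y)+\epsilon\quad\text{for all }i.
\]
\end{theorem}

We first prove three lemmas. For each $H$ fix a maximum fractional matching $w$ in which all loads are positive. One exists: if $u$ has load $0$, then a neighbor $v$ has load $1$, and half the weight of some edge of positive weight at $v$ can be moved to $uv$. Call an edge \emph{active} if $w_f>0$ and \emph{full} if $w_f=1$. Call a vertex \emph{slack} if $w(v)<1$. Every vertex lies in an active edge. A full edge meets no other active edge and has no slack endpoint.

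The \emph{mass} of a set $\Phi\subset\hom(H,G)$ is $\omega(\Phi)=|\Phi|/(N^{|V(H)|}e^{\tau(H)})$. We write $\KL$ for relative entropy and $\mathcal I$ for mutual information. The first lemma is the entropy argument of \cite{FK} with one remainder term kept.

\begin{lemma}\label{shearer}
Let $\phi$ be uniform on a nonempty set $\Phi\subset\hom(H,G)$. For $f=uv$ write $\phi_f=(\phi_u,\phi_v)$, and let $\lambda$ be the uniform distribution on $[N]$. For every edge $uu'$ of $H$,
\[
\log\frac1{\omega(\Phi)}\ge\sum_fw_f\KL(\phi_f\|\mu)+\sum_v(1-w(v))\KL(\phi_v\|\lambda)+(1-w_{uu'})\,\mathcal I(\phi_u;\phi_{u'}).
\]
\end{lemma}

\begin{proof}
Order the vertices of $H$, beginning with $u,u'$. By the chain rule for the Shannon entropy $\mathsf H$,
\[
\tau(H)L+\log\frac1{\omega(\Phi)}=\sum_v\big(\log N-\mathsf H(\phi_v\mid\phi_{v'},\,v'<v)\big).
\]
Split the term of $v$ into parts of weight $w_f$, for $f\ni v$, and a part of weight $1-w(v)$. In the part of $f$, drop all conditioning except that on the other endpoint of $f$, if it precedes $v$. In the last part drop all conditioning. No part increases. For $v=u'$, parts of total weight $1-w_{uu'}$ decrease by exactly $\mathcal I(\phi_u;\phi_{u'})$. The two parts of an edge $f$ now add up to $w_f(2\log N-\mathsf H(\phi_f))=w_f(L+\KL(\phi_f\|\mu))$, and $\sum_fw_f=\tau(H)$.
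\end{proof}

In particular, if every $\phi\in\Phi$ satisfies $\phi_f\in E_f$ and $\phi_v\in V_v$ for given sets $E_f$ and $V_v$, then
\begin{equation}\label{finner}
\omega(\Phi)\le\prod_{f\text{ active}}\mu(E_f)^{w_f}\prod_{v\text{ slack}}\lambda(V_v)^{1-w(v)}.
\end{equation}
This is a case of Finner's inequality \cite{F}. It shows that $\omega_H\le1$.

For $K>0$, call a homomorphism $\phi$ \emph{$K$-balanced} if
\begin{align}
h(\phi_u)+h(\phi_v)&\ge L-K&&\text{for every edge $uv$ that is not full},\label{b1}\\
h(\phi_u)+h(\phi_v)&\le L+K&&\text{for every active edge $uv$},\label{b2}\\
h(\phi_v)&\le K&&\text{for every slack vertex $v$}.\label{b3}
\end{align}
Lower bounds on products of degrees, in the spirit of \eqref{b1}, are used for regular $H$ in \cite{HMS}.

\begin{lemma}\label{balanced}
The homomorphisms that are not $K$-balanced have mass at most $C\exp(-cK)$, where $c,C>0$ depend only on $H$.
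\end{lemma}

\begin{proof}
By Markov's inequality and \eqref{facts}, both $\mu\{h(i)+h(j)>L+K\}$ and $\lambda\{h>K\}$ are at most $\exp(-K)$. So \eqref{finner} handles the violations of \eqref{b2} and \eqref{b3}.

Let $\Phi\ne\emptyset$ consist of the homomorphisms that violate \eqref{b1} at a given edge $uv$. Let $\phi$ be uniform on $\Phi$, and put $b=\log(1/\omega(\Phi))$. Since $w_{uv}<1$, Lemma \ref{shearer} gives $\mathcal I(\phi_u;\phi_v)\le Cb$. For an active edge $f\ni u$ it gives $\KL(\phi_u\|\pi)\le\KL(\phi_f\|\mu)\le Cb$, and the same holds for $v$. The mean of $h(\phi_u)$ is $\KL(\phi_u\|\lambda)-\KL(\phi_u\|\pi)$, while
\[
\KL(\phi_u\|\lambda)+\KL(\phi_v\|\lambda)=L+\KL(\phi_{uv}\|\mu)-\mathcal I(\phi_u;\phi_v).
\]
So the mean of $h(\phi_u)+h(\phi_v)$ is at least $L-3Cb$. It is also less than $L-K$, whence $b\ge K/(3C)$.
\end{proof}

Call $a:V(H)\to\{0,\half,1\}$ \emph{admissible} if $a_u+a_v\ge1$ on edges that are not full, $a_u+a_v\le1$ on active edges, and $a_v=0$ at slack vertices. For $(x,y)\in\Sigma$, let $\nu=\nu^{x,y}$ be the probability distribution on pairs of values given by
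\[
\nu(1,0)=\nu(0,1)=x/2,\qquad\nu(\half,\half)=y,\qquad\nu(0,0)=1-x-y.
\]

\begin{lemma}\label{rep}
We have
\begin{equation}\label{Prep}
P_H(x,y)=\sum_{a\text{ admissible}}\ \prod_{uv\text{ active}}\nu(a_u,a_v)^{w_{uv}}.
\end{equation}
\end{lemma}

\begin{proof}
If an admissible $a$ has an edge with values $\{0,\half\}$, that edge is full and the term of $a$ vanishes. For any $a$ without such an edge,
\[
\tau(H)\le\sum_{uv}w_{uv}(a_u+a_v)+\sum_{f\in F(a)}w_f\le\sum_va_v+|F(a)|.
\]
Equality holds throughout exactly when the active edges outside $F(a)$ have $a_u+a_v=1$, slack vertices have value $0$, and the edges of $F(a)$ are full. This is admissibility, and it implies that $F(a)$ is a matching. So such an $a$ is admissible if and only if it is a pattern. In a pattern every vertex of positive value has load $1$. Hence the edges with values $\{1,0\}$ have total weight $n_1(a)$, and those with values $\{\half,\half\}$ have total weight $n_{1/2}(a)/2$.
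\end{proof}

We shall twice use the following property of sums of the form \eqref{Prep}.
\begin{itemize}
\item[($*$)] Fix the values of $a$ outside a full edge $uv$. The pairs $(a_u,a_v)$ that make $a$ admissible, if there are any, form a set $\{a_u\ge\alpha,\ a_v\ge\alpha',\ a_u+a_v\le1\}$. The factors of the other active edges do not depend on $(a_u,a_v)$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{ineq}]
Here $o(1)$ refers to $e\to0$ and is uniform in $G$. We round the heights at a random threshold, a standard device for the vertex cover linear program (see \cite{NT} for its half-integrality). For $\theta\in(0,L/2)$ put
\[
k(i)=\begin{cases}0,&h(i)<\theta,\\ \half,&\theta\le h(i)\le L-\theta,\\ 1,&h(i)>L-\theta.\end{cases}
\]
Let $K=\sqrt L$, and let $X$ be the set of vertices whose height is within $K$ of $\theta$ or of $L-\theta$. If $\theta$ is uniform, the mean of $k(i)$ is $\max(h(i),0)/L$ and the mean of $\pi(X)$ is at most $8K/L$. By \eqref{facts}, $\ER_\pi\max(-h,0)\le1$. We may therefore fix $\theta$ with
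\[
2\ER_\pi k+L^{1/4}\pi(X)\le\gamma(G)+2/L+8L^{-1/4}.
\]
Then $\pi(X)=o(1)$ and $2\ER_\pi k\le\gamma(G)+o(1)$.

Let $\bar\mu$ be the law of $(k(i),k(j))$ under $\mu$, and set
\[
x=2\bar\mu(1,0),\qquad y=\bar\mu(\half,\half)+\bar\mu(\half,0).
\]
These numbers do not depend on $H$. Since $\bar\mu$ is symmetric,
\begin{equation}\label{xy}
x+y\le\ER_\mu(k(i)+k(j))\le\gamma(G)+o(1),\qquad\bar\mu(0,0)+\bar\mu(\half,0)\le1-x-y.
\end{equation}
In particular $(x,y)\in\Sigma$.

Let $H$ be one of the $H_i$. By Lemma \ref{balanced} and \eqref{finner}, all homomorphisms outside a set of mass $o(1)$ are $K$-balanced and avoid $X$. For such a $\phi$ the map $a=k\circ\phi$ is admissible. Indeed, if $a_u=0$ then $h(\phi_u)<\theta-K$, so \eqref{b1} forces $a_v=1$. If $a_u=1$ then $h(\phi_u)>L-\theta+K$, so \eqref{b2} forces $a_v=0$. Finally, if $a_v>0$ then $h(\phi_v)>\theta+K$, so $v$ is not slack. Applying \eqref{finner} to each $a$ gives
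\[
\omega_H(G)\le\sum_{a\text{ admissible}}\ \prod_{uv\text{ active}}\bar\mu(a_u,a_v)^{w_{uv}}+o(1).
\]

Now replace $\bar\mu$ by $\nu=\nu^{x,y}$, one active edge at a time. On an edge that is not full we have $a_u+a_v=1$, and $\bar\mu\le\nu$ at such pairs. On a full edge, the only allowed pairs that can lose weight are $(\half,0)$ and $(0,\half)$, and each loses $\bar\mu(\half,0)$. By the choice of $y$ and by \eqref{xy}, each of $(\half,\half)$ and $(0,0)$ gains at least this amount. By ($*$), if one of the two losing pairs is allowed then so is $(\half,\half)$, and if both are allowed then so is $(0,0)$. Thus the sum never decreases, and Lemma \ref{rep} completes the proof.
\end{proof}

We return to Theorem \ref{main1}, and denote the maximum in it by $\Lambda$.

\medskip
\noindent\textit{Proof of the upper bound.}
Ordering and orienting the edges of a graph gives $2^mm!$ words of length $2m$, in which each vertex $i$ occurs $\deg(i)$ times. So the number of graphs with the same degree sequence as $G$ is at most
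\[
\frac{(2m)!}{2^mm!\prod_i\deg(i)!}\le\frac1{2^mm!}\prod_i\pi(i)^{-\deg(i)}=\frac{(N^2/2)^m}{m!}\exp(-mL\gamma(G)).
\]
There are at most $\binom{2m+N}N=\exp(o(m))$ degree sequences, because $m/N\to\infty$. Also $|\G_{N,m}|\ge(1-1/N-e)^m(N^2/2)^m/m!$. Hence
\begin{equation}\label{moment}
\ER\exp(mL\gamma)\le\exp(o(m)).
\end{equation}
By Theorem \ref{ineq} and the assumptions on $g$, we have $g(\omega_{H_1},\dots,\omega_{H_s})\le\Lambda+\gamma+o(1)$ uniformly on $\G_{N,m}$. The upper bound follows from \eqref{moment}. \qed

\medskip
\noindent\textit{Proof of the lower bound.}
By continuity it suffices to treat $(x,y)$ in the interior of $\Sigma$. Choose disjoint sets $A,B\subset[N]$ with $|A|=\lfloor xm/N\rfloor\sim xeN/2$ and $|B|=\lfloor\sqrt{2ym}\rfloor\sim\sqrt{ye}\,N$. There are $m_0=(x+y+o(1))m$ pairs that meet $A$ or lie in $B$. All of them are edges with probability at least
\[
\Big((m-m_0)\Big/\binom N2\Big)^{m_0}=\exp\big(-(x+y+o(1))mL\big).
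\]
Given this event the other edges are uniformly distributed. Since $|B|=o(N)$, with conditional probability tending to $1$ there are $(1-x-y+o(1))m$ edges within $R=[N]\setminus(A\cup B)$.

Given a pattern of $H$, map the vertices of value $1$ injectively into $A$ and those of value $\half$ injectively into $B$. Map the edges of $F(a)$ to ordered edges within $R$, and the remaining vertices anywhere in $R$. Every such map is a homomorphism, and different patterns give different maps. Their mass converges to the term of $a$ in \eqref{P}. So $\omega_{H_i}\ge P_{H_i}(x,y)-o(1)$ for all $i$, and the lower bound follows. \qed

\section{Application to sparse exponential random graphs}

We now take $g$ to be linear. Theorem \ref{main1} has an error $o(mL)$, which is too coarse to show that a graph is quasirandom. Part (c) below therefore needs an additional argument, which reduces the error to $o(m)$.

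\begin{theorem}\label{general}
Assume \eqref{range}, and let $\zeta_i=\half(\beta_i+o(1))e^{1-\tau(H_i)}L$ with constants $\beta_i>0$.
\begin{itemize}
\item[(a)] The limit \eqref{limit} holds.
\item[(b)] Under $\PR_N^{e,\zeta}$, the distance from $(\gamma,\omega_{H_1},\dots,\omega_{H_s})$ to the set
\[
\{(x+y,P_{H_1}(x,y),\dots,P_{H_s}(x,y)):(x,y)\text{ is a maximizer in \eqref{limit}}\}
\]
tends to $0$ in probability.
\item[(c)] Suppose that $\sum_i\beta_iP_{H_i}(x,y)\le(1-\epsilon)(x+y)$ on $\Sigma$ for some $\epsilon>0$. Then, uniformly over all sets $\mathcal A\subset\G_{N,m}$,
\[
N^2\psi_N^{e,\zeta}=\log|\G_{N,m}|+o(m),\qquad\PR_N^{e,\zeta}(\mathcal A)\le\exp(o(m))\,\PR(\mathcal A)^{\epsilon/2}.
\]
In particular a typical graph is quasirandom: with probability tending to $1$, the number of ordered edges in $S\times S'$ is $e|S||S'|+o(m)$ uniformly over $S,S'\subset[N]$.
\end{itemize}
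\end{theorem}

\begin{remark}
Part (a) also holds if the density is confined to a window of width $o(e)$, in the manner of \cite{Y}, since the window contains at most $N^2$ values of $m$. The assumption $m/N\to\infty$ cannot be dropped. For the two-star, $\sum_i\deg(i)^2\le m(m+1)$ gives $\omega_H\le1/4+o(1)$ when $m\sim N/2$, whereas $P_H(1,0)=1/2$. So \eqref{limit} then fails for large $\beta$.
\end{remark}

\begin{proof}
Let $\mathcal H(G)=N^2\sum_i\zeta_it(H_i,G)=mL\sum_i(\beta_i+o(1))\omega_{H_i}(G)$. Since $\omega_{H_i}\le1$ and $\log|\G_{N,m}|=mL+O(m)$, part (a) follows from Theorem \ref{main1}.

For (b), let $\Lambda=\max_\Sigma\{\sum_i\beta_iP_{H_i}-x-y\}$ and fix $\eta>0$. By \eqref{moment} and Theorem \ref{main1}, the event $\sum_i\beta_i\omega_{H_i}\le\Lambda+\gamma-\eta$ has $\PR_N^{e,\zeta}$-probability at most $\exp(-(\eta-o(1))mL)$. Off this event, the point $(x,y)$ given by Theorem \ref{ineq} satisfies
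\[
\sum_i\beta_i(P_{H_i}-\omega_{H_i})+(\gamma-x-y)+\Big(\Lambda+x+y-\sum_i\beta_iP_{H_i}\Big)<\eta.
\]
Each of the $s+2$ terms is at least $-o(1)$, so each is at most $\eta+o(1)$. Part (b) follows by compactness of $\Sigma$.

For (c) we need a sharper bound on $\omega_H$ when $\gamma$ is small. Let $\ell_H$ be the number of vertices of $H$ whose indicator function is a pattern. Then $P_H(x,0)/x\to\ell_H/2$ as $x\to0$, so that $\sum_i\beta_i\ell_{H_i}/2\le1-\epsilon$. We claim that for fixed $\eta\in(0,1/5)$ and small $e$,
\begin{equation}\label{small}
\omega_H(G)\le\frac{\ell_H\,\gamma}{2(1-3\eta)}+C_\eta\gamma^{1+c}+C\exp(-c\eta L),
\end{equation}
where $c>0$ depends only on $H$.

The function $h-1+\exp(-h)$ is nonnegative, and its $\pi$-mean is at most $\gamma L/2$ by \eqref{facts}. Markov's inequality gives
\begin{equation}\label{markov}
\pi\{h>\eta L\}\le\frac\gamma\eta,\qquad\pi\{h\ge(1-2\eta)L\}\le\frac\gamma{2(1-3\eta)}.
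\end{equation}
By Lemma \ref{balanced} it is enough to count the $\eta L$-balanced homomorphisms. For such a $\phi$ let $S=\{v:h(\phi_v)>\eta L\}$. This set has no slack vertex, and it meets every edge that is not full. There is such an edge, since $H$ is not a matching. So the edges meeting $S$ have total weight at least $1$. By \eqref{finner} and \eqref{markov}, the sets $S$ for which this weight exceeds $1$ contribute at most $C_\eta\gamma^{1+c}$.

Suppose that the weight equals $1$. Then every active edge meeting $S$ contains $S$, so $S$ is a single vertex or a full edge. An edge that is not full therefore has exactly one endpoint $v$ in $S$, and \eqref{b1} gives $h(\phi_v)\ge(1-2\eta)L$. By \eqref{b2}, the two endpoints of a full edge cannot both be this high. Hence the same vertex $v$ lies in every edge that is not full. Its indicator is admissible, and is thus a pattern. For each of the $\ell_H$ possible vertices $v$, the bounds \eqref{finner} and \eqref{markov} give mass at most $\gamma/(2(1-3\eta))$, because $w(v)=1$. This proves \eqref{small}.

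Choose $\eta$ small and then $\gamma_0>0$ small. If $\gamma(G)\le\gamma_0$, then \eqref{small} gives
\begin{equation}\label{dominate}
\mathcal H(G)\le(1-\epsilon/2)mL\gamma(G)+o(m),
\end{equation}
since $L\exp(-c\eta L)\to0$. If $\gamma(G)>\gamma_0$, the same bound follows from Theorem \ref{ineq}. As $\mathcal H\ge0$, the two displayed assertions of (c) follow from \eqref{dominate}, \eqref{moment} and H\"older's inequality. Finally, fix $\delta>0$. By Hoeffding's inequality for sampling without replacement, the $\PR$-probability that some $S\times S'$ has discrepancy more than $\delta m$ is at most $2\cdot4^N\exp(-c\delta^2m)$. Since $N=o(m)$, quasirandomness follows.
\end{proof}

For one subgraph the maximization can be carried further. Put
\[
M_H=\max_{0\le x\le1}P_H(x,1-x).
\]
This is positive, because a half-integral minimum fractional vertex cover \cite{NT} is a pattern with $F(a)=\emptyset$.

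\begin{theorem}\label{special}
Assume \eqref{range}. Let $s=1$, $H_1=H$ and $\zeta=\half(\beta+o(1))e^{1-\tau(H)}L$ with $\beta>0$. Then $\max_{G\in\G_{N,m}}\omega_H(G)\to M_H$, and
\[
\frac{\psi_N^{e,\zeta}}{\half eL}\longrightarrow\max\{1,\beta M_H\}.
\]
If $\beta M_H<1$, the conclusions of Theorem \ref{general}(c) hold. If $\beta M_H>1$, then $\gamma\to1$ and $\omega_H\to M_H$ in probability under $\PR_N^{e,\zeta}$.
\end{theorem}

\begin{remark}
If $\tau(H)=|V(H)|/2$, as for every regular graph, then $M_H=P_H(0,1)=1$. For the triangle, stability in the Kruskal-Katona theorem \cite{K} says that a graph with $\omega_H=1-o(1)$ has all but $o(m)$ of its edges within a set of $(1+o(1))\sqrt{2m}$ vertices. This describes the typical graph for $\beta>1$. For stars $M_H=1/2$, and the threshold $\zeta\sim\log(1/e)$ matches Theorem \ref{FLWthm} as $e\to0$.
\end{remark}

\begin{remark}
With several subgraphs the condensation may be partial. Take the path with three edges, with $\beta_1<1$, together with the two-star. The maximizer in \eqref{limit} has $y=0$, and $x$ is the point of $[0,1]$ nearest to $(2\beta_1+\beta_2-2)/\beta_1$.
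\end{remark}

\begin{remark}
The purely extremal statement $\max_G\omega_H\to M_H$ is the sparse case of a conjecture of Day and Sarkar \cite{DS}, who proposed hubs together with a clique as the extremal graphs. We recall that a proof of this case was announced in 2026, and we claim no priority for it.
\end{remark}

\begin{proof}
It suffices to show that
\begin{equation}\label{sublinear}
P_H(x,y)\le(x+y)M_H\qquad\text{on }\Sigma.
\end{equation}
The extremal statement then follows from Theorem \ref{ineq} and the construction in the lower bound of Theorem \ref{main1}. The other statements follow from Theorem \ref{general}.

By continuity we may assume that $z=x+y>0$. Put $\nu'=\nu^{x/z,y/z}$, so that $\nu=z\nu'$ away from $(0,0)$. Let $\tau_0$ be the total weight of the edges that are not full.

Suppose that $\tau_0>0$. By maximality of $w$, an active edge that is not full has an endpoint of load $1$, so $\tau_0\ge1$. Replace $\nu$ by $\nu'$ in \eqref{Prep}. The edges that are not full give a factor $z^{\tau_0}$. On a full edge the sum does not decrease: by ($*$), if $(0,0)$ is allowed then so is every pair in the supports of $\nu$ and $\nu'$. Hence $P_H(x,y)\le z^{\tau_0}P_H(x/z,y/z)\le zM_H$.

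Suppose that $\tau_0=0$. Then the full edges form a perfect matching, and $M_H\ge P_H(0,1)=1$. Formula \eqref{Prep} is now the probability of admissibility when the full edges receive independent pairs of values with law $\nu$. Since $H$ is connected, some edge $uv$ joins two different full edges. So $P_H(x,y)$ is at most the probability that $a_u+a_v\ge1$, which is $x-x^2/4+y^2\le z$.
\end{proof}

\section{Comparison with dense exponential random graphs}

We now fix $e\in(0,1)$ and use Theorem \ref{KYthm}. Let $D(q)=I(q)-I(e)-I'(e)(q-e)$ and $\D(W)=\iint D(W)$. The excess of $\psi^{e,\zeta}$ over its value at the constant graphon is
\begin{equation}\label{Psi}
\Psi(e,\zeta)=\max_{\iint W=e}\big\{T(W)-T(e)-\half\D(W)\big\}\ge0.
\end{equation}
With $d_v$ denoting the degree of $v$ in $H_i$, put
\[
Q(q)=\sum_i\zeta_i\sum_{v\in V(H_i)}e^{|E(H_i)|-d_v}\big(q^{d_v}-e^{d_v}-d_ve^{d_v-1}(q-e)\big).
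\]
Kenyon, Radin, Ren and Sadun \cite{KRRS} showed that the ratio of $D$ and $Q$ governs the entropy just above the Erd\H{o}s-R\'enyi curve. The next theorem gives cases in which this local comparison decides the global problem.

\begin{theorem}\label{dense}
If $\Psi(e,\zeta)=0$, then
\begin{equation}\label{V}
Q(q)\le D(q)\qquad\text{for all }q\in[0,1].
\end{equation}
Conversely, \eqref{V} implies that the constant graphon is the unique maximizer in each of the following cases.
\begin{itemize}
\item[(a)] Every $H_i$ is a star, and $e$ and $\zeta$ are arbitrary.
\item[(b)] Every $\zeta_i\ge0$ and $e\ge e_0$, where $e_0<1$ depends only on $H_1,\dots,H_s$.
\end{itemize}
In case (b), \eqref{V} also implies $\Psi(e,u\zeta)=O((u-1)^2)$ as $u\downarrow1$.
\end{theorem}

\begin{remark}
Theorem 4.2 of \cite{Y} states the constant graphon formula for all attractive parameters. A restriction is needed, because the reduction to constants in \cite{CD} does not preserve the edge density. For example, in the triangle model a clique beats the constant once $\zeta$ is large \cite{Z}. In cases (a) and (b), condition \eqref{V} is the exact restriction for a vanishing window.
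\end{remark}

\begin{proof}
Let $W$ be constant on $(\alpha,1]^2$ and equal to $q$ elsewhere. Density $e$ requires the constant to be $e-2\alpha(q-e)+O(\alpha^2)$. Expanding in $\alpha$ gives
\begin{equation}\label{test}
T(W)-T(e)-\half\D(W)=\alpha(Q(q)-D(q))+O(\alpha^2).
\end{equation}
So \eqref{V} is necessary.

For the converse we use the decomposition in \cite{FLW},
\[
U(x,y)=W(x,y)-e=d(x)+d(y)+R(x,y),\qquad\int d=0,\quad\int R(x,y)\,dy=0.
\]
Put $\sigma=\|d\|_2^2$, $r=\|R\|_2$ and $\rho=\|U\|_2^2=2\sigma+r^2\le e(1-e)$. In this proof $C$ depends only on the $H_i$. We claim that
\begin{equation}\label{energy}
\Big|T(W)-T(e)-\int Q(e+d)\Big|\le C(r\rho+\rho^2)\sum_i|\zeta_i|,
\end{equation}
and that the left side vanishes in case (a).

Expand $t(H,W)=\sum_{F\subset E(H)}e^{|E(H)|-|F|}t(F,U)$. Single edges contribute $0$. A star with $j\ge2$ edges has $t(F,U)=\int d^j$, and these terms add up to $\int Q(e+d)$. In case (a) there are no other nonempty $F$.

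For any other $F$, expand each factor $U$ into its three parts. A term vanishes if some variable occurs in exactly one factor. A nonzero term without $R$ involves at least two variables, since $F$ is not a star, so it is at most $\sigma^2$ in absolute value. In a nonzero term containing $R(x,y)$, the variables $x$ and $y$ occur in two further factors, which are distinct because $F$ is simple. Bound all remaining factors by constants. The Cauchy-Schwarz inequality, first in the other variables and then in $(x,y)$, bounds the term by $Cr\rho$. This proves \eqref{energy}.

Next let $W_0(x,y)=(e+d(x))(e+d(y))/e$ and $W_1(x,y)=(1-e-d(x))(1-e-d(y))/(1-e)$. Direct computation gives
\begin{equation}\label{entropy}
\D(W)=2\int D(e+d)+J,\qquad J=\iint W\log\frac W{W_0}+\iint(1-W)\log\frac{1-W}{W_1}.
\end{equation}
Both terms of $J$ are relative entropies between measures of equal mass, so both are nonnegative. If $J=0$, then $R(x,y)=d(x)d(y)/e=-d(x)d(y)/(1-e)$, and so $W=e$. This proves (a).

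For (b), assume $e\ge1/2$. Put $\epsilon=1-e$, $\varphi=D-Q\ge0$ and $S=\int\varphi(e+d)+J/2$. Condition \eqref{V} at $q=0$ gives $\sum_i\zeta_i\le C\log(1/\epsilon)$, and hence $|Q(e+u)|\le Cu^2\log(1/\epsilon)$. From $D''(q)\ge1/(1-q)$ we get $D(e+u)\ge u^2/(2\epsilon)$ for $u\ge0$. For $-c_0\le u\le0$ we get
\[
D(e+u)\ge\frac{|u|}2\log\Big(1+\frac{|u|}{2\epsilon}\Big)\ge\frac{u^2}{2c_0}\log\Big(1+\frac{c_0}{2\epsilon}\Big).
\]
Choose $c_0$ small and then $\epsilon$ small. Then $\varphi(e+u)\ge u^2$ for $u\ge-c_0$, and $\varphi(e+u)\ge u^2/(4\epsilon)$ for $u\ge0$. The positive and negative parts of $d$ have the same integral, so
\[
\sigma\le S+\int d_-=S+\int d_+\le S+2\sqrt{\epsilon S}.
\]
Since also $\sigma\le\epsilon$, we obtain $\sigma\le3\sqrt{\epsilon S}$. Relative entropy dominates squared Hellinger distance and $W_0\le2$, so
\[
J\ge\iint\big(\sqrt W-\sqrt{W_0}\big)^2\ge\frac16\iint\big(R(x,y)-d(x)d(y)/e\big)^2.
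\]
Thus $r\le C\sqrt S$. Using $r\le\sqrt\epsilon$ we get $\rho\le C\sqrt{\epsilon S}$. By \eqref{energy} and \eqref{entropy}, for small $\epsilon$,
\[
\half\D(W)-T(W)+T(e)\ge\big(1-C\sqrt\epsilon\log(1/\epsilon)\big)S\ge S/2\ge\rho^2.
\]
This proves uniqueness. Since $T(W)-T(e)=O(\rho)$ for fixed $e$ and $\zeta$, it also proves the last assertion.
\end{proof}

We can say more when $s=1$ and $H_1=K_3$. The function $\Psi(e,\cdot)$ is convex, so its zero set in $[0,\infty)$ is an interval $[0,\zeta_c(e)]$. A transition is of \emph{first order} if $\partial_\zeta\Psi$ jumps there. The transition at $\zeta_c$ is of \emph{second order} if $\Psi\asymp(\zeta-\zeta_c)^2$ as $\zeta\downarrow\zeta_c$. Put $\zeta_*(e)=\kappa(e)/(3e)$.

\begin{theorem}\label{triangle}
Consider the attractive triangle model at fixed density $e$.
\begin{itemize}
\item[(a)] If $e>\sqrt{3/8}$, then $\zeta_c=\zeta_*$ and the transition at $\zeta_c$ is of second order.
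\item[(b)] If $e\le1/2$, then $0<\zeta_c<\zeta_*$ and the transition at $\zeta_c$ is of first order.
\item[(c)] There is $e^*\in(1/2,\sqrt{3/8}\,]$ such that, for all $e>e^*$ sufficiently close to $e^*$, there is a second order transition at $\zeta_c=\zeta_*$ and a first order transition at some larger $\zeta$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof of (a).}
Let $\delta=2e-1$, $q=e+u$ and $z=(2q-1)^2$. We have
\[
I(q)=-\log2+\sum_{j\ge1}\frac{z^j}{2j(2j-1)},\qquad\kappa=2\sum_{j\ge0}\frac{\delta^{2j}}{2j+1}.
\]
Since $z-\delta^2=4u(u+\delta)$, the quantity $D(q)-\kappa u^2$ is the first series minus its tangent line at $z=\delta^2$. For $j\ge2$, the power $z^j$ exceeds its tangent by at least $(j-1)\delta^{2j-4}(z-\delta^2)^2$. Comparing the coefficients of the powers of $\delta$ gives
\begin{equation}\label{quartic}
D(e+u)\ge\kappa\big(u^2+\tfrac23u^2(u+\delta)^2\big),
\end{equation}
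with equality at $u=-\delta$.

View $R$ as an operator. The triangle excess is
\begin{equation}\label{excess}
\Delta(W)=t(K_3,W)-e^3=3e\sigma+3\langle d,Rd\rangle+\operatorname{tr}R^3\le\tfrac32(e+r)\rho\le3\rho.
\end{equation}
Put $\Theta(W)=(\D(W)-2\zeta_*\Delta(W))/\kappa$ and $Z=U(U+\delta)$, a pointwise product. By \eqref{quartic},
\begin{equation}\label{Theta}
\Theta\ge r^2-\frac2e\langle d,Rd\rangle-\frac2{3e}r^3+\frac23\|Z\|_2^2\ge r^2-\frac{r\rho}e+\frac23\|Z\|_2^2.
\end{equation}
Call $e>1/2$ \emph{stable} if there is $c>0$ with $\Theta\ge c\rho^2$ for all $W$ of density $e$. Since $\iint Z=\rho$, \eqref{Theta} gives $\Theta\ge(\frac23-\frac1{4e^2})\rho^2$. So every $e>\sqrt{3/8}$ is stable.

At a stable density, \eqref{excess} gives $\Psi=O((\zeta-\zeta_*)^2)$ for $\zeta\ge\zeta_*$. Taking $q=1-e$ in \eqref{test} gives $\Psi\ge3e\delta^2(\zeta-\zeta_*)\alpha-O(\alpha^2)$, and optimizing over $\alpha$ gives a matching lower bound. So the conclusion of (a) holds at every stable density. \qed

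\medskip
\noindent\textit{Proof of (b).}
We first find $W$ with $2\zeta_*\Delta>\D$, which implies $\zeta_c<\zeta_*$. For $e\le1/3$ take the indicator of $[0,\sqrt e\,]^2$. Here $\kappa\ge3\log2$, so
\[
2\zeta_*\Delta-\D\ge2(\sqrt e-e^2)\log2+I(e).
\]
The right side vanishes at $0$ and exceeds $0.009$ at $1/3$. It is concave in between, because its second derivative is
\[
\Big(\frac1e-\frac{\log2}{2e^{3/2}}\Big)+\frac1{1-e}-4\log2\le\frac{16}{27(\log2)^2}+\frac32-4\log2<0.
\]

For larger $e$, let $W$ equal $0.85$ on $[0,b]^2$, $0.1$ on $(b,1]^2$, and $0.18$ elsewhere, with $b\in[0.5,0.7]$. Its edge and triangle densities are
\[
e=0.1+0.16b+0.59b^2,\qquad t=0.001+0.00672b+0.06618b^2+0.540225b^3,
\]
and $e$ ranges over $[0.3275,0.5011]$. The values of $I+\log2$ at $0.85$, $0.18$ and $0.1$ are less than $0.2705$, $0.2218$ and $0.3681$. Also $I(e)+\log2\ge2(e-\half)^2$. Hence
\[
\tfrac43\Delta-e\D\ge\tfrac43(t-e^3)+2e(e-\half)^2-e(0.3681-0.2926b+0.195b^2).
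\]
In powers of $u=b-0.6$, with coefficients rounded to six decimals, the right side is
\begin{multline*}
0.002788-0.005770u-0.162472u^2-0.190285u^3\\
+0.362118u^4+0.604302u^5+0.136919u^6.
\end{multline*}
For $|u|\le0.1$ the first line exceeds $0.0003$ and the second is nonnegative. Since $\kappa\ge2$, we get $2\zeta_*\Delta>\D$. Thus $\zeta_c<\zeta_*$ for every $e\le0.5011$.

The bounds $\D\ge\kappa\rho$ and \eqref{excess} show that $\zeta_c>0$. Fix $\zeta'\in(\zeta_c,\zeta_*)$. For $\zeta\in(\zeta_c,\zeta']$ a maximizer is nonconstant and satisfies
\[
\kappa\rho\le2\zeta\Delta\le3\zeta'(e+\sqrt\rho)\rho.
\]
Since $3e\zeta'<\kappa$, both $\rho$ and $\Delta$ are bounded away from $0$. The value of $\Delta$ at a maximizer is a subgradient of $\Psi(e,\cdot)$, so the derivative jumps at $\zeta_c$. \qed

\medskip
\noindent\textit{Proof of (c).}
Let $e^*$ be the supremum of the densities in $(1/2,1)$ that are not stable. By the preceding proofs, $0.5011\le e^*\le\sqrt{3/8}$. We claim that there are $c,\rho_0>0$ such that, for all $e$ near $e^*$,
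\begin{equation}\label{local}
\Theta\ge c\rho^2\qquad\text{whenever }\rho\le\rho_0.
\end{equation}

If not, there is a sequence of nonconstant graphons with $e\to e^*$, $\rho\to0$ and $\Theta\le o(\rho^2)$. By \eqref{Theta}, $r=O(\rho)$ and $\|Z\|_2=O(\rho)$. Now
\[
\int Z(x,y)\,dy=d(x)(d(x)+\delta)+\|d+R(x,\cdot)\|_2^2.
\]
As $R$ is bounded, the last term has $L^2$ norm $O(\sigma+r)=O(\rho)$. So $\|d(d+\delta)\|_2=O(\rho)$. Let $A=\{d<-\delta/2\}$, and let $\alpha$ be its measure. Then $\|d+\delta\mathbf 1_A\|_2=O(\rho)$, and hence $\delta^2\alpha\sim\rho/2$. Write the mean of $R$ on $A\times A$ as $\delta^2\xi$, where $\xi$ is bounded. We obtain
\[
r^2\ge\delta^4\alpha^2\xi^2,\qquad\langle d,Rd\rangle=\delta^4\alpha^2\xi+o(\rho^2),\qquad\int_Ad=-\delta\alpha+o(\rho).
\]

On $A^c\times A^c$ the integral of $U$ is $2\delta\alpha+o(\rho)$, and $Z\ge\delta U$. So the integral of $Z^2$ there is at least $4\delta^4\alpha^2-o(\rho^2)$. On $A\times A$ the mean of $U$ is $-2\delta+\delta^2\xi+o(1)$. Using $Z\ge-3\delta U-4\delta^2$ and $Z^2\ge2\delta^2Z-\delta^4$, the mean of $Z^2$ there is at least $\delta^4(3-6\delta\xi)-o(1)$. The first inequality of \eqref{Theta} now gives
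\[
\frac\Theta{\delta^4\alpha^2}\ge\xi^2-4\Big(1+\frac{\delta^2}{1+\delta}\Big)\xi+\frac{14}3-o(1)\ge\frac14-o(1),
\]
since $0<\delta<1/4$. This contradiction proves \eqref{local}.

Take densities $e_n\to e^*$ that are not stable, and graphons of density $e_n$ with $\Theta<\rho^2/n$. By \eqref{local} they eventually have $\rho>\rho_0$. Since $\D\ge\kappa\rho$, they have $\Delta\ge c_1$ for a constant $c_1>0$. The function $\Psi$ is continuous in $(e,\zeta)$, as one sees by mixing a maximizer with the constant $0$ or $1$. Therefore
\begin{equation}\label{linear}
\Psi(e^*,\zeta_*(e^*)+\eta)\ge c_1\eta\qquad\text{for every }\eta>0.
\end{equation}

Let $e$ be near $e^*$ and let $0\le\zeta-\zeta_*(e)\le\eta\le1$. A maximizer satisfies $\kappa\Theta\le2\eta\Delta$ and $\kappa\rho\le2\zeta\Delta$. If $\rho\le\rho_0$, the first bound, \eqref{local} and \eqref{excess} give $\Delta\le C\eta$. If $\rho>\rho_0$, the second gives $\Delta\ge c_1$, after decreasing $c_1$ if necessary. So $\partial_\zeta\Psi$ takes no value in $(C\eta,c_1)$ on this range of $\zeta$.

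Fix $\eta$ with $C\eta<c_1/2$. Every $e>e^*$ is stable, so there is a second order transition at $\zeta_*(e)$, where $\partial_\zeta\Psi$ starts from $0$. If $e$ is close enough to $e^*$, then \eqref{linear} and continuity give $\Psi(e,\zeta_*(e)+\eta)\ge c_1\eta/2$. Thus the nondecreasing derivative exceeds $C\eta$ somewhere in $(\zeta_*,\zeta_*+\eta)$, and it must jump. \qed

\begin{thebibliography}{99}

\bibitem{A} N. Alon, On the number of subgraphs of prescribed type of graphs with a given number of edges, Israel J. Math. 38 (1981).

\bibitem{BGLZ} B. B. Bhattacharya, S. Ganguly, E. Lubetzky and Y. Zhao, Upper tails and independence polynomials in random graphs, Adv. Math. 319 (2017).

\bibitem{BD} S. Bhattacharya and A. Dembo, Upper tail for homomorphism counts in constrained sparse random graphs, Random Structures Algorithms 59 (2021).

\bibitem{CD1} S. Chatterjee and A. Dembo, Nonlinear large deviations, Adv. Math. 299 (2016).

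\bibitem{CD} S. Chatterjee and P. Diaconis, Estimating and understanding exponential random graph models, Ann. Statist. 41 (2013).

\bibitem{CoD} N. A. Cook and A. Dembo, Typical structure of sparse exponential random graph models, Ann. Appl. Probab. 34 (2024).

\bibitem{DS} A. N. Day and A. Sarkar, On a conjecture of Nagy on extremal densities, SIAM J. Discrete Math. 35 (2021).

\bibitem{FLW} X. Fang, S.-H. Liu and X. Wang, Mixing time of conditional two star exponential random graphs, arXiv:2609.14335.

\bibitem{F} H. Finner, A generalization of H\"older's inequality and some probability inequalities, Ann. Probab. 20 (1992).

\bibitem{FK} E. Friedgut and J. Kahn, On the number of copies of one hypergraph in another, Israel J. Math. 105 (1998).

\bibitem{HMS} M. Harel, F. Mousset and W. Samotij, Upper tails via high moments and entropic stability, Duke Math. J. 171 (2022).

\bibitem{JOR} S. Janson, K. Oleszkiewicz and A. Ruci\'nski, Upper tails for subgraph counts in random graphs, Israel J. Math. 142 (2004).

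\bibitem{K} P. Keevash, Shadows and intersections: stability and new proofs, Adv. Math. 218 (2008).

\bibitem{KRRS} R. Kenyon, C. Radin, K. Ren and L. Sadun, Bipodal structure in oversaturated random graphs, arXiv:1509.05370.

\bibitem{KY} R. Kenyon and M. Yin, On the asymptotics of constrained exponential random graphs, arXiv:1406.3662.

\bibitem{NT} G. L. Nemhauser and L. E. Trotter, Properties of vertex packing and independence system polyhedra, Math. Programming 6 (1974).

\bibitem{St} D. Strauss, On a general class of models for interaction, SIAM Rev. 28 (1986).

\bibitem{Y} M. Yin, Large deviations and exact asymptotics for constrained exponential random graphs, arXiv:1412.6001.

\bibitem{Z} L. Zhu, Asymptotic structure of constrained exponential random graph models, arXiv:1408.1536.

\end{thebibliography}

\end{document}
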